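\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\IA}{{\mathbb A}}
\newcommand{\IW}{{\mathbb W}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\fN}{{\mathfrak N}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}{\operatorname{size}}
\newcommand{\spann}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}

\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exa}[theorem]{Example}

\begin{document}

\title[Universality of minimal representations of deep ReLU networks]
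{On the universality of minimal representations of deep ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Neural networks, deep networks, minimal representations, ReLU activation, universality, undecidability}
\subjclass[2020]{Primary 68T07; Secondary 14P05, 68Q17, 03D35}

\begin{abstract}
The smallest shallow ReLU networks with a given realization function form a disjoint union of smooth manifolds. We show that for deep networks the corresponding set can be as complicated as an arbitrary real algebraic set. For every non-empty real algebraic set $V$ defined over $\Z$ we construct a piecewise affine function with integer coefficients whose minimal representations, among layered networks of all depths, form a set that retracts onto $V$ and is locally diffeomorphic to $V\times\R^D$ along $V$. Hence all singularities of such algebraic sets occur, and a minimal network can be forced to involve any prescribed real algebraic number. The construction respects subrings of $\R$. We deduce that minimizing the number of neurons is $\exists\R$-hard for real weights, and that no algorithm computes the minimal number of neurons for integer or dyadic weights, even in a fixed input dimension.
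\end{abstract}

\maketitle

\section{Introduction}

The loss of a neural network depends on the weights only through the realization function, so its minima are usually not isolated. Convergence rates and central limit theorems for stochastic gradient methods remain available if the minima form a smooth manifold and the loss grows quadratically in the normal directions (\cite{FGJ20}, \cite{DK23}). For the ReLU activation, superfluous neurons destroy this picture. Dereich and Kassing \cite{DK21} showed that, with one hidden layer, they are the only obstruction to smoothness. A representable function with $n$ breaklines needs $n$, $n+1$ or $n+2$ neurons, the three cases are separated by explicit linear conditions, and the networks of minimal size form a disjoint union of at most two smooth manifolds. It is natural to ask for a counterpart for deep networks. Does minimality still imply smoothness? Is there a classification of the minimal networks, or a criterion that gives their size?

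What is known for deep networks mostly concerns generic or specially chosen weights in a prescribed architecture. Conditions under which the realization function determines the weights up to scaling and permutation are given in \cite{PL20}, \cite{RK20} and \cite{GLR23}. Grillo and Mont\'ufar \cite{GM26} find open sets of identifiable parameters for most architectures, as well as parameters that are minimal but not identifiable. They name the global structure of the fibers of the realization map, and the classification of the symmetries of minimal deep networks, as open problems. For two hidden layers, fibers of generic parameters are studied in \cite{GGM26}. It is also known by now that two hidden layers suffice to represent every continuous piecewise affine function (\cite{BHRSY26}, \cite{Zim26}), and that a neuron minimization problem for such networks is NP-hard (\cite{Lee26}).

We show that the set of minimal deep networks can encode any system of polynomial equations. Given integer polynomials with real zero set $V$, we construct a function $f$ and a number $T$ such that every network representing $f$, of whatever depth, has at least $T$ neurons. The set $\cM$ of representations with exactly $T$ neurons maps continuously onto $V$, this map has a polynomial section, and along the section $\cM$ is locally diffeomorphic to $V\times\R^D$ (Theorem~\ref{thm:main}). All networks in $\cM$ have two hidden layers, so the phenomenon appears at the first depth not covered by \cite{DK21}. In particular, minimality does not imply smoothness. Where $\cM$ is smooth, the loss may still vanish to an order that is almost exponential in the number of neurons (Corollary~\ref{cor:flat}).

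Our second result concerns the minimal number of neurons itself. For every subring $\IA\subset\R$, the set $\cM$ contains a network with weights in $\IA$ exactly if the polynomial system is solvable in $\IA$. Thus irrational weights can be needed to represent an integer function minimally, and minimizing the number of neurons over $\R$ is at least as hard as the existential theory of the reals. For integer weights, and for weights with a finite binary expansion, the minimal number of neurons is not computable (Theorem~\ref{thm:undec}).

Statements of this kind go back to Mn\"ev's universality theorem for point configurations \cite{Mne88}; see also \cite{Vak06}. For neural networks the closest results concern training. Fitting a prescribed architecture to finitely many data points is $\exists\R$-complete and may require algebraic weights of large degree (\cite{AKM21}, \cite{BHJMW23}). The proofs use the freedom of the realization function between the data points, and they apply already to one hidden layer. In our problem the function is prescribed everywhere while the architecture is free. On the algebraic side we follow Shitov \cite{Shi16}, who encoded polynomial systems as matrix completion problems of rank three and deduced that tensor rank over $\Z$ is undecidable. Lemma~\ref{le:completion} is a variant of his encoding. We hide the completion problem in the linear parts of the second-layer neurons, that is, in the terms responsible for the two additional neurons in \cite{DK21}. Most of the work goes into showing that no network of any depth can avoid solving it.

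\section{Deep ReLU networks}

We write $(t)_+=\max(t,0)$ and apply this function to vectors componentwise. Further, $[k]=\{1,\dots,k\}$, the $e_i$ are the unit vectors, and $\one=(1,\dots,1)$.

Let $L,d_0,\dots,d_L\in\N$ and $d_{L+1}=1$. A \emph{network} with $L$ hidden layers of widths $d_1,\dots,d_L$ is a tuple $\IW=(A_1,\dots,A_{L+1})$ of affine maps $A_l:\R^{d_{l-1}}\to\R^{d_l}$. Through their weights and biases these tuples form a Euclidean space $\cW^{d_0,\dots,d_L,1}$. The \emph{realization function}, or \emph{response}, of $\IW$ is
$$
\fN^\IW=A_{L+1}\circ(\cdot)_+\circ A_L\circ\dots\circ(\cdot)_+\circ A_1 .
$$
The \emph{size} of $\IW$ is the number $d_1+\dots+d_L$ of its neurons. We call $\IW$ a \emph{minimal representation} of $f$ if $\fN^\IW=f$ and no network of smaller size, with any number of layers, has response $f$.

The \emph{preactivation} of a neuron is the argument of its ReLU, regarded as a function on $\R^{d_0}$. In the first layer it is affine. Its gradient is then the \emph{weight vector} of the neuron, and if this is non-zero, its zero set is the \emph{breakline} of the neuron. We identify a first-layer neuron with its output $(a)_+$ and call $(-a)_+$ its \emph{reflection}.

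All our lower bounds on widths beyond the first layer come from the following observation.

\begin{lemma}\label{le:width}
Suppose that near a point $z$ the outputs of the $l$th hidden layer are affine functions of the input, and that near $z$
$$
\fN^\IW=a+(g_1)_++\dots+(g_b)_+,
$$
where $b\ge1$, the functions $a,g_1,\dots,g_b$ are affine, and $g_1,\dots,g_b$ vanish at $z$ and have linearly independent gradients. Then $L>l$ and $d_{l+1}\ge b$.
\end{lemma}

\begin{proof}
The response is not affine near $z$, so $L>l$. Near $z$ it is a function of the $d_{l+1}$ preactivations of layer $l+1$, which are affine there. The span of their gradients therefore contains all gradients of $\fN^\IW$ near $z$, and hence their differences $\nabla g_1,\dots,\nabla g_b$.
\end{proof}

\section{A piecewise affine function attached to a polynomial system}\label{sec:constr}

In this section and the next we fix $P_1,\dots,P_k\in\Z[\xi_1,\dots,\xi_n]$ and let $V\subset\R^n$ be their common zero set. The polynomials may be given by a straight-line program, that is, by a list of additions, subtractions and multiplications starting from the variables and from integer constants. We first bring the system into a form in which all unknowns are positive.

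\begin{lemma}\label{le:normal}
There is a system of equations in unknowns $\zeta_1,\dots,\zeta_\nu$, each of one of the forms
\begin{align}\label{eq:normal}
\zeta_a=\gamma\quad(\gamma\in\N),\qquad \zeta_a+\zeta_b=\zeta_c,\qquad \zeta_a\zeta_b=\zeta_c,
\end{align}
together with a polynomial map $Z:\R^n\to(0,\infty)^\nu$ and a linear map $\Lambda:\R^\nu\to\R^n$, both with integer coefficients, such that $\Lambda\circ Z=\mathrm{id}$ and the real solution set of the system is $Z(V)$. At $\zeta=Z(\xi)$, $\xi\in\R^n$, the two sides of each equation agree or differ by some $P_l(\xi)$. The numbers of unknowns and equations are linear in $n$, $k$ and the length of the program, and do not depend on the values of its constants.
\end{lemma}

\begin{proof}
Start with unknowns $\zeta_1,\dots,\zeta_{n+1}$, put $\xi_i=(\Lambda\zeta)_i=\zeta_i-\zeta_{n+1}$, and consider the equations $P_l(\xi)=0$ and $\zeta_{n+1}-1-|\xi|^2=0$. The last equation makes $\zeta_1,\dots,\zeta_{n+1}$ positive polynomials in $\xi$. Evaluate the left-hand sides step by step, keeping every intermediate result as a difference $u-u'$ of positive quantities. This is possible for the $\xi_i$ and for integer constants. It is preserved under sums, differences and products, by identities such as
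$$
(u-u')(v-v')=(uv+u'v')-(uv'+u'v),
$$
which only add and multiply positive quantities. Introduce a new unknown and an equation~(\ref{eq:normal}) for each constant, sum and product that occurs. This defines $Z$. Finally, express each requirement $u-u'=0$ as $u\cdot1=u'$.
\end{proof}

Next we turn the system into a completion problem. Let $m=4+4\nu$. We label the elements of $[m]$ by $1,2,3,4$ and by the pairs $(a,1),\dots,(a,4)$ with $a\in[\nu]$. For $\zeta\in\R^\nu$ let $X(\zeta)\in\R^{3\times m}$ be the matrix whose columns $1,\dots,4$ and $(a,1),\dots,(a,4)$ are
$$
\begin{pmatrix}1&0&0&5\\0&1&0&25\\0&0&1&125\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&0&1&\zeta_a\\-\zeta_a&-\zeta_a&-\zeta_a&0\\0&1&1&-1\end{pmatrix}.
$$
A \emph{pattern} is a pair $(F,\ell)$ with $F\subset[m]$ and $\ell\in\Z^F$. A matrix $X\in\R^{3\times m}$ \emph{meets} the pattern if there is a row vector $\alpha\in\R^3$ with $(\alpha X)_i=\ell_i$ for all $i\in F$.

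We use four \emph{basic} patterns. The pattern $\Pi_0$ has $F=[m]$ and $\ell=0$. For $\tau=1,2,3$ the pattern $\Pi_\tau$ consists of those entries in row $\tau$ of $X(\zeta)$ that do not depend on $\zeta$. We attach to them the vectors $\alpha(\zeta)=0$ and $\alpha(\zeta)=e_\tau$. Each of the remaining patterns prescribes $\ell_2=1$ and the entries in one line of the following table.
$$
\begin{array}{l|l|l}
\text{one pattern for each}&\text{further prescribed entries}&\alpha(\zeta)\\ \hline
a\in[\nu]&\ell_3=0,\ \ \ell_{(a,1)}=\ell_{(a,3)}=0&(\zeta_a,1,0)\\
a\in[\nu]&\ell_1=0,\ \ \ell_{(a,2)}=\ell_{(a,3)}=0&(0,1,\zeta_a)\\
a\in[\nu]&\ell_1=1,\ \ \ell_{(a,2)}=\ell_{(a,4)}=0&(1,1,\zeta_a)\\
\text{equation }\zeta_a=\gamma&\ell_1=\gamma,\ \ \ell_3=\ell_{(a,1)}=0&(\gamma,1,0)\\
\text{equation }\zeta_a+\zeta_b=\zeta_c&\ell_{(a,1)}=\ell_{(b,2)}=\ell_{(c,3)}=0&(\zeta_a,1,\zeta_b)\\
\text{equation }\zeta_a\zeta_b=\zeta_c&\ell_{(a,1)}=\ell_{(b,4)}=\ell_{(c,2)}=0&(\zeta_a,1,\zeta_c)
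\end{array}
$$

\begin{lemma}\label{le:completion}
A matrix $X\in\R^{3\times m}$ whose first three columns are $e_1,e_2,e_3$ meets all patterns if and only if $X=X(\zeta)$ for some $\zeta\in Z(V)$. In that case, for each pattern, $\alpha(\zeta)$ is the only vector $\alpha$ with $(\alpha X)_i=\ell_i$ for all $i\in F$.
\end{lemma}

\begin{proof}
We have $(\alpha X)_i=\alpha_i$ for $i\le3$. Hence $X$ meets the basic patterns exactly if it has the form $X(\zeta)$, except that the four occurrences of $\zeta_a$ may be four different numbers $\zeta_a^1,\dots,\zeta_a^4$. The first three lines of the table then say
$$
\alpha_1=\zeta_a^1=\zeta_a^3,\qquad\alpha_3=\zeta_a^2=\zeta_a^3,\qquad\alpha_3=\zeta_a^2=\zeta_a^4,
$$
respectively. So they are met exactly if the four numbers agree. In each of the last three lines, three of the four prescribed entries force $\alpha=\alpha(\zeta)$, and the fourth is the corresponding equation~(\ref{eq:normal}).
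\end{proof}

We now define the function. Let $s_1$ be the number of non-basic patterns and let $\Delta=s_1+3m+3$. Form a list $(F_j,\ell^j)_{j\in[s]}$ that contains $600\Delta$ copies of $\Pi_0$, $20\Delta$ copies of each of $\Pi_1,\Pi_2,\Pi_3$, and one copy of every other pattern. Thus $s=660\Delta+s_1$. Put
$$
M=1+\max_{i,j}|\ell^j_i|,\qquad C=9mM(s+1),\qquad N=3m+sK,\qquad T=N+3+s,
$$
where $K$ is the smallest positive integer with
\begin{align}\label{eq:K}
2^{K-1}-1>T+K^2 .
\end{align}
Since $T$ is affine in $K$, we have $K=O(\log s)$ and $T=O(s\log s)$.

The input is $z=(x,y)$ with $x\in\R^m$ and $y=(y_{j,r})\in\R^{s\times K}$, so that $d_0=m+sK$. The function
$$
\varphi(t)=3-(t)_+-3(t-1)_+-2(2-t)_+
$$
has the successive slopes $2,1,-2,-4$, and its maximum is $\varphi(1)=0$. For $j\in[s]$ let
$$
h_j(x)=C+\sum_{i\in F_j}\bigl(\ell^j_i(x_i-1)+M\varphi(x_i)\bigr)-2C\sum_{i\notin F_j}|x_i-1|
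$$
and $Y_j=\sum_{r=1}^K(y_{j,r})_+$. With $Y=Y_1+\dots+Y_s$ we define
\begin{align}\label{eq:f}
g_j(x,y)=h_j(x)-Y_j-Y\qquad\text{and}\qquad f=\sum_{j=1}^s(g_j)_+ .
\end{align}
This is the response of a network with integer weights and two hidden layers. Its first layer consists of the $N$ \emph{standard neurons}
$$
(x_i)_+,\qquad(x_i-1)_+,\qquad(2-x_i)_+,\qquad(y_{j,r})_+
$$
and the $m$ neurons $(1-x_i)_+$. We call the breaklines of the standard neurons the \emph{grid hyperplanes}.

Each $h_j$ is concave, and $h_j(x)\le C-\sum_i|x_i-1|$. Hence $\Omega_j=\{h_j>0\}$ is a bounded, open and convex neighborhood of $\one$. On it we have $|x_i-1|<\frac12$ for $i\notin F_j$. On the other hand,
\begin{align}\label{eq:high}
h_j(x)\ge C-8mM>\frac{s}{s+1}\,C\qquad\text{if $x\in[-1,3]^m$ and $x_i=1$ for all $i\notin F_j$.}
\end{align}
So the hyperplanes $\{x_i=0\}$ and $\{x_i=2\}$ meet $\Omega_j$ exactly if $i\in F_j$. This is how the pattern enters. For $i\notin F_j$ the neurons $(x_i)_+$ and $(2-x_i)_+$ are affine on $\Omega_j$ and can supply any multiple of $x_i$. For $i\in F_j$ their coefficients are dictated by the kinks of $h_j$, and the term $\ell_i^jx_i$ has to come from other neurons. If the system is solvable, then three further neurons suffice.

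\begin{lemma}\label{le:section}
There is a polynomial map $\iota:\R^n\to\cW^{d_0,N+3,s,1}$ with integer coefficients such that $\fN^{\iota(\xi)}=f$ for all $\xi\in V$.
\end{lemma}

\begin{proof}
Let $\xi\in\R^n$, $\zeta=Z(\xi)$, and let $p_1,p_2,p_3$ be the rows of $X(\zeta)$. Let $\alpha^j$ be the vector $\alpha(\zeta)$ of the $j$th pattern; its entries are non-negative. Put $\mu^j=\alpha^jX(\zeta)$ and
$$
\Theta=C\Bigl(3+\sum_{\tau=1}^3|p_\tau|^2+\sum_{j=1}^s|\mu^j|^2\Bigr).
$$
Then $\Theta>C|u|$ for every entry $u$ of a vector $p_\tau$ or $\mu^j$. The first layer of $\iota(\xi)$ consists of the standard neurons and of $\rho_\tau(x)=(\Theta-p_\tau\cdot(x-\one))_+$, $\tau=1,2,3$. The $j$th neuron of the second layer has the preactivation $k_j(x)-Y_j-Y$, where
\begin{align*}
k_j(x)={}&C+\sum_{\tau=1}^3\alpha^j_\tau\bigl(\Theta-\rho_\tau(x)\bigr)+M\sum_{i\in F_j}\varphi(x_i)-4C\sum_{i\notin F_j}(x_i-1)_+\\
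&-\sum_{i\notin F_j}\Bigl((\Theta+\mu^j_i)\bigl((x_i)_+-1\bigr)+(\Theta+2C)\bigl((2-x_i)_+-1\bigr)\Bigr).
\end{align*}
The output is the sum of the second-layer neurons.

Let $Q_j$ be the open set where $\rho_1,\rho_2,\rho_3>0$ and $0<x_i<2$ for all $i\notin F_j$. It contains $\overline{\Omega_j}$, and
\begin{align}\label{eq:residual}
k_j(x)=h_j(x)+\sum_{i\in F_j}(\mu^j_i-\ell^j_i)(x_i-1)\qquad\text{for }x\in Q_j .
\end{align}
Now let $\xi\in V$. By Lemma~\ref{le:completion} the sum in~(\ref{eq:residual}) vanishes. All ReLU terms in $k_j$ have non-positive coefficients, so $k_j$ is concave. Since $k_j(\one)=C$ and $k_j=0$ on $\partial\Omega_j$, we get
\begin{align}\label{eq:decay}
k_j\bigl(\one+t(x-\one)\bigr)\le C(1-t)\qquad\text{for }x\in\partial\Omega_j,\ t\ge1 .
\end{align}
Hence $(k_j)_+=(h_j)_+$. As $Y_j+Y\ge0$, the response is $f$.
\end{proof}

\section{Minimal representations of deep ReLU nets}

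In this section we show that every representation of $f$ with at most $T$ neurons comes from a solution of the polynomial system. In Lemmas~\ref{le:match} to~\ref{le:solution}, $\IW$ is a network with response $f$, size at most $T$ and an arbitrary number $L$ of hidden layers.

For small $y$ we have $f(\one,y)=sC-(s+1)Y$, and this is not constant along any line through $y=0$. So the $y$-parts of the first-layer weight vectors span $\R^{s\times K}$. Hence $d_1\ge sK$ and
\begin{align}\label{eq:slack}
d_2+\dots+d_L\le s+3m+3 .
\end{align}

We shall examine $\IW$ at points where many $g_j$ vanish and the first layer is affine. For a tuple $I=(I_1,\dots,I_s)$ of non-empty subsets of $[K]$, let $O_I$ be the open orthant in which $y_{j,r}$ is positive for $r\in I_j$ and negative otherwise. On $O_I$ the gradients $\nabla_yg_1,\dots,\nabla_yg_s$ are constant and linearly independent. Their span $E_I$ is the span of the indicator vectors of the sets $\{j\}\times I_j$. In particular, for each non-zero $v\in E_I$ there is a $j$ such that the $j$th row of $v$ has support exactly $I_j$.

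We call $I$ \emph{admissible} if there is no $j$ for which $I_j$ is the support of the $j$th row of the $y$-part of a first-layer weight vector. This excludes at most $T$ sets for each $j$. By~(\ref{eq:K}) we have the following freedom.
\begin{enumerate}
\item[$(*)$] If at most $T+K^2$ subsets of $[K]$ are excluded and $r\in[K]$, then there is a non-empty set $I'\subset[K]\setminus\{r\}$ such that neither $I'$ nor $I'\cup\{r\}$ is excluded.
\end{enumerate}

Let $J\subset[s]$. A point $z=(x,y)$ is \emph{regular for $J$} if $g_j(z)=0$ for all $j\in J$, $y$ lies in some $O_I$, and $z$ lies on no grid hyperplane and on no breakline of the first layer. Near such a point $g_1,\dots,g_s$ are affine with linearly independent gradients, and all second-layer preactivations are affine. We say that a second-layer neuron \emph{matches $j$ at $z$} if, near $z$, its preactivation is a non-zero multiple of $g_j$. A neuron matches at most one index at $z$. Finally, put
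$$
\delta(J)=s-|J|+3m+3 .
$$

\begin{lemma}\label{le:match}
\begin{enumerate}
\item[(i)] Let $I$ be admissible and let $U\subset\R^m$ be a non-empty open set on which $h_j>\frac s{s+1}C$ for all $j\in J$. Then $U\times O_I$ contains a point that is regular for $J$.
\item[(ii)] We have $L\ge2$ and $s\le d_2\le|J|+\delta(J)$.
\item[(iii)] If $z$ is regular for $J$, then all but at most $4\delta(J)$ indices $j\in J$ are matched at $z$. If $L=2$, then all of them are.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Shrink $U$ to a ball that avoids the hyperplanes $\{x_i=0\}$, $\{x_i=1\}$ and $\{x_i=2\}$. Let $x\in U$ and give the $Y_j$ with $j\notin J$ positive values with a small sum $\eps$, where $\eps=0$ if $J=[s]$. The equations $g_j=0$, $j\in J$, are solved by
\begin{align}\label{eq:solve}
Y_j=h_j(x)-\frac1{|J|+1}\Bigl(\eps+\sum_{j'\in J}h_{j'}(x)\Bigr).
\end{align}
These numbers are positive because $h_{j'}\le C$. Thus the set $\Gamma$ of common zeros of the $g_j$, $j\in J$, in $U\times O_I$ is a non-empty, relatively open subset of an affine subspace. A non-zero affine function that vanishes on $\Gamma$ is a non-trivial linear combination of these $g_j$, so its $y$-gradient is a non-zero element of $E_I$. By admissibility no first-layer breakline contains $\Gamma$, and finitely many of them cannot cover it.

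(ii): By (i) and~(\ref{eq:high}) there is a regular point for $[s]$ with $x$ near $\one$. Lemma~\ref{le:width} gives $L\ge2$ and $d_2\ge s$. The upper bound is~(\ref{eq:slack}).

(iii): Write $\delta=\delta(J)$. By (ii) and~(\ref{eq:slack}), at most $3m+3\le\delta$ neurons lie beyond the second layer. Let $B\subset J$ be the set of unmatched indices, and suppose that $b=|B|\ge1$. Consider the second-layer neurons whose preactivation near $z$ is a non-trivial linear combination of the $g_j$ with $j\in B$. There are at most $d_2-(|J|-b)\le b+\delta$ of them. Each of these combinations involves at least two indices; choose two and join them by an edge. By Tur\'an's theorem, a graph with $b$ vertices and at most $b+\delta$ edges has an independent set $B'$ with
$$
|B'|\ge\frac{b^2}{b+2(b+\delta)} .
$$
No second-layer preactivation is a non-trivial combination of the $g_j$ with $j\in B'$. So there is a point $z'$ close to $z$ at which $g_j$ vanishes exactly for $j\in B'$, and at which no second-layer preactivation vanishes, apart from those that vanish identically near $z$. The outputs of the second layer are affine near $z'$. Lemma~\ref{le:width} yields $L\ge3$ and $|B'|\le d_3\le\delta$. Hence $b^2\le\delta(3b+2\delta)$, which implies $b\le4\delta$.
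\end{proof}

\begin{lemma}\label{le:grid}
Every grid hyperplane is the breakline of a first-layer neuron.
\end{lemma}

\begin{proof}
Suppose that this fails for the grid hyperplane $S$. Let $J$ be the set of copies of $\Pi_0$, so that $|J|=600\Delta$ and $\delta(J)=61\Delta$. Choose an admissible $I$. If $S=\{y_{j_0,r}=0\}$, we use $(*)$ to arrange that $r\notin I_{j_0}$ and that $I$ stays admissible when $r$ is added to $I_{j_0}$.

Let $R$ be a non-empty convex subset of $S$ chosen as follows. The variable $x$ ranges over a small ball in $(-1,3)^m$ and $y$ ranges over $O_I$, except that the coordinate which defines $S$ is held at its value on $S$. The ball is taken so that $R$ meets no other grid hyperplane. On $R$ the $g_j$ are affine with linearly independent gradients. By~(\ref{eq:high}) and~(\ref{eq:solve}), the set $\Gamma$ of common zeros of the $g_j$, $j\in J$, in $R$ is non-empty.

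Suppose that a first-layer breakline contains $\Gamma$. As this breakline is not $S$, the preactivation agrees on $R$ with a non-trivial combination of the $g_j$. Then some row $j$ of its $y$-part has support $I_j$, or $S=\{y_{j_0,r}=0\}$ and row $j_0$ has support $I_{j_0}\cup\{r\}$. Both are excluded. So there is $z_0\in\Gamma$ on no first-layer breakline, and all second-layer preactivations are affine on a ball around $z_0$.

Move slightly off $S$ and readjust the $Y_j$, $j\in J$, by~(\ref{eq:solve}), using coordinates $y_{j,r'}$ with $r'\in I_j$. This gives regular points $z^+,z^-$ for $J$ in this ball, one on each side of $S$. Assume that a preactivation equals $\lambda g_j$ near $z^+$ and $\lambda'g_{j'}$ near $z^-$, with $j,j'\in J$ and $\lambda,\lambda'\ne0$. Restricting to $R$ gives $j=j'$ and $\lambda=\lambda'$. Then $g_j$ is affine across $S$, which is false. So no neuron matches an index of $J$ at both points, and Lemma~\ref{le:match} gives
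$$
2\bigl(|J|-4\delta(J)\bigr)\le d_2\le|J|+\delta(J).
$$
Thus $600\Delta=|J|\le9\delta(J)=549\Delta$, a contradiction.
\end{proof}

For each grid hyperplane we select one first-layer neuron with this breakline and call it a \emph{grid neuron}. It is a positive multiple of a standard neuron or of its reflection. The other first-layer neurons are called \emph{extra}. Since $d_2\ge s$, there are at most three of them.

\begin{lemma}\label{le:shape}
\begin{enumerate}
\item[(i)] There are exactly three extra neurons. Consequently $L=2$, $d_1=N+3$ and $d_2=s$.
\item[(ii)] The extra neurons depend only on $x$, and the grid neuron of $\{y_{j,r}=0\}$ is a positive multiple of $(y_{j,r})_+$.
\item[(iii)] After reordering, the $j$th second-layer neuron has preactivation $\lambda_j(k_j(x)-Y_j-Y)$ and output weight $1/\lambda_j$, where $\lambda_j>0$ and $(k_j)_+=(h_j)_+$. The output bias is zero.
\end{enumerate}
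\end{lemma}

\begin{proof}
(i): Let $\rho_1,\dots,\rho_e$, $e\le3$, be the extra neurons and let $E$ be the span of the $y$-parts of their weight vectors. For fixed $j$ and non-zero $v\in E$, the coordinate functionals of row $j$ that vanish at $v$ span a subspace of $E^*$ of dimension at most two, and this subspace determines the support of row $j$ of $v$. So at most $1+K+\binom K2\le K^2$ supports occur. By $(*)$ there is an admissible $I$ with $E\cap E_I=\{0\}$. We may also prescribe the sign of any one coordinate $y_{j,r}$ on $O_I$.

Let $J$ be the set of copies of the four basic patterns, so that $\delta(J)=\Delta$. Let $(t_1,\dots,t_4)=(-\frac12,\frac12,\frac32,\frac52)$. By~(\ref{eq:high}) and Lemma~\ref{le:match}~(i) there are regular points $z_1,\dots,z_4$ for $J$ with $y$-parts in $O_I$, such that the $x$-part of $z_q$ is close to $(t_q,t_q,t_q,1,\dots,1)$.

By Lemma~\ref{le:match}, at each $z_q$ at most $5\Delta$ second-layer neurons match no index of $J$. Hence all but at most $4\Delta+3\cdot5\Delta=19\Delta$ indices $j\in J$ are matched at $z_1$ by a neuron that also matches some index of $J$ at each of $z_2,z_3,z_4$. We call such $j$ \emph{good}. Each basic pattern has at least two good copies.

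Let $j$ be good and let $u$ be the preactivation of such a neuron, say $u=\lambda_qg_{j_q}$ near $z_q$, with $j_1=j$. The $y$-gradient of a grid neuron is the same at all four points. Therefore
$$
\lambda_q\nabla_yg_{j_q}-\lambda_1\nabla_yg_{j}\in E\cap E_I=\{0\},
$$
so $j_q=j$ and $\lambda_q=\lambda_1$. Thus there is a single identity
\begin{align}\label{eq:track}
g_j=\text{const}+(\text{combination of grid neurons})+\sum_{\sigma=1}^e\beta^j_\sigma\rho_\sigma
\end{align}
that holds near all four points.

For a function $u$ that is affine near these points let
$$
G(u)=\bigl(\partial_{x_i}u(z_q)\bigr)_{i\le3,\,q\le4}\in\R^{3\times4},
$$
and let $\cU$ be the span of the matrices $G(\rho)$ of the grid neurons $\rho$. Only the three grid neurons of $x_i$ contribute to row $i$, and a combination of them with the same slope on all four intervals is zero. Hence $G(x_1),G(x_2),G(x_3)$ are linearly independent modulo $\cU$. Pick a good copy $j(\tau)$ of $\Pi_\tau$ for $\tau=0,\dots,3$. By the definition of the basic patterns and~(\ref{eq:track}),
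$$
G(x_\tau)=G(g_{j(\tau)})-G(g_{j(0)})\equiv\sum_{\sigma=1}^e\bigl(\beta^{j(\tau)}_\sigma-\beta^{j(0)}_\sigma\bigr)G(\rho_\sigma)\pmod{\cU}
$$
for $\tau=1,2,3$. It follows that $e=3$, that the three vectors $\beta^{j(\tau)}-\beta^{j(0)}$ form a basis of $\R^3$, and that $G(\rho_\sigma)\ne0$ for each $\sigma$. Since $d_1=N+3$, $d_2\ge s$ and the size is at most $T$, this proves (i).

(ii): Fix $(j,r)$. The grid neuron of $\{y_{j,r}=0\}$ vanishes on one side of this hyperplane. We repeat the argument with $O_I$ on that side and with all $j(\tau)\ne j$. Then $\kappa=\partial_{y_{j,r}}g_{j(\tau)}$ does not depend on $\tau$; it equals $-1$ if the side is $\{y_{j,r}>0\}$ and $0$ otherwise. By~(\ref{eq:track}),
$$
\sum_{\sigma=1}^3\beta^{j(\tau)}_\sigma\,\partial_{y_{j,r}}\rho_\sigma(z_q)=\kappa\qquad\text{for all $\tau$ and $q$.}
$$
Taking differences in $\tau$ shows that $\partial_{y_{j,r}}\rho_\sigma(z_q)=0$ for all $\sigma$ and $q$. Hence $\kappa=0$, so the grid neuron vanishes on $\{y_{j,r}<0\}$. Moreover, each $\rho_\sigma$ is active at some $z_q$ because $G(\rho_\sigma)\ne0$. So its weight on $y_{j,r}$ is zero.

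(iii): By (ii), each second-layer preactivation is a function of $x$ plus a linear combination of the $(y_{j,r})_+$. By (ii) and~(\ref{eq:solve}), there is also a regular point for $[s]$ at which all $y_{j,r}$ are positive. Since $L=2$ and $d_2=s$, Lemma~\ref{le:match}~(iii) gives a bijection between indices and second-layer neurons at this point. So the preactivations are $\lambda_j(k_j(x)-Y_j-Y)$ on all of $\R^{d_0}$, with $\lambda_j\ne0$.

Let $v_j$ be the output weights and $v_0$ the output bias. As the $Y_j$ range over $(0,\infty)$, the vector with entries $u_j=Y_j+Y$ ranges over an open cone whose projection to each coordinate is $(0,\infty)$. On this cone, for every $x$,
$$
v_0+\sum_{j=1}^s\Bigl(v_j\bigl(\lambda_j(k_j(x)-u_j)\bigr)_+-\bigl(h_j(x)-u_j\bigr)_+\Bigr)=0 .
$$
Therefore each summand is constant in $u_j\in(0,\infty)$. Taking $x=\one$ shows $v_j\ne0$. Letting $u_j\to\infty$ then shows that $\lambda_j>0$ and that the constant is zero. It follows that $v_0=0$, $v_j\lambda_j=1$ and $(k_j)_+=(h_j)_+$.
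\end{proof}

It remains to analyze the functions $k_j$. Each of them is a constant plus a linear combination of the extra neurons and the $3m$ grid neurons in $x$.

\begin{lemma}\label{le:solution}
Let $H\subset\R^m$ be the span of the weight vectors of the extra neurons.
\begin{enumerate}
\item[(i)] All grid neurons are positive multiples of standard neurons, $H$ contains none of the vectors $e_i$, and $H$ is the row space of $X(Z(\xi))$ for a unique $\xi\in V$.
\item[(ii)] If all weights of $\IW$ lie in a subring $\IA\subset\R$, then $\xi\in\IA^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Assign the numbers $-1,-3,2$ to the standard neurons $(x_i)_+$, $(x_i-1)_+$, $(2-x_i)_+$. Let $\eta_i$ be the sum of the numbers of those that appear reflected in $\IW$. Then $\eta_i\in\{-4,\dots,2\}$, and $\eta_i=0$ only if none of the three is reflected. We claim that
\begin{align}\label{eq:claim}
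\text{for each $j$ there is $w\in H$ with $w_i=\ell^j_i+M\eta_i$ for all $i\in F_j$.}
\end{align}

On $\Omega_j$ we have $k_j=h_j$. Using $(a)_+=\frac12(a+|a|)$, write both sides as an affine function plus a linear combination of the distances to distinct hyperplanes that meet $\Omega_j$. Such a decomposition is unique, since the coefficients can be read off from the jumps of the gradient; compare \cite[Lemma~3.1]{DK21}. We compare the gradients of the two affine parts modulo $H+\spann\{e_i:i\notin F_j\}$. The extra neurons do not contribute, nor do terms that depend on a single $x_i$ with $i\notin F_j$ or $e_i\in H$. Let $i\in F_j$ and $e_i\notin H$. The three grid hyperplanes of $x_i$ meet $\Omega_j$, and none of them is the breakline of an extra neuron. So the three grid neurons, normalized to slope $\pm1$, have the coefficients $-M,-3M,-2M$ in $k_j$, as in $h_j$. Since $(a)_+=(-a)_++a$, their sum with these coefficients is $M\varphi(x_i)-M\eta_ix_i$ up to a constant. This proves~(\ref{eq:claim}).

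For $\Pi_0$, the claim says that $\eta\in H$. For $\Pi_\tau$, $\tau=1,2,3$, it then shows that $H$ contains a vector whose first four entries are $(e_\tau,5^\tau)$. As $\dim H\le3$, the projection of $H$ to the first three coordinates is bijective, and
$$
w_4=5w_1+25w_2+125w_3\qquad\text{for all }w\in H.
$$
In particular, no $e_i$ lies in $H$. Apply this relation to $\eta$. Since $|\eta_i|\le4$, divisibility by $5$ gives successively $\eta_4=0$, $\eta_1=0$, $\eta_2=0$ and $\eta_3=0$. Hence $\eta=0$, and no grid neuron is reflected.

Let $X$ be the matrix with row space $H$ whose first three columns are $e_1,e_2,e_3$. By~(\ref{eq:claim}) it meets all patterns. Lemma~\ref{le:completion} gives $X=X(Z(\xi))$ with $\xi\in V$, and $\xi$ is unique because $\Lambda\circ Z=\mathrm{id}$.

(ii): By (i), the first-layer breaklines are pairwise distinct. Let $j$ be a copy of $\Pi_\tau$, $\tau\in\{1,2,3\}$. The coefficients of the extra neurons in $k_j$ are products of an output weight and a second-layer weight, so they lie in $\IA$. An extra neuron with non-zero coefficient cannot have its breakline meet $\Omega_j$, since $h_j$ has no kink there. So the extra neurons contribute to $k_j$ an affine function on $\Omega_j$ with a gradient $w\in H\cap\IA^m$. The comparison in (i) gives $w_i=\ell^j_i$ for $i\in F_j$. In particular $(w_1,w_2,w_3)=e_\tau$, so $w$ is row $\tau$ of $X$. Thus $X$ has entries in $\IA$, and so do $Z(\xi)$ and $\xi=\Lambda Z(\xi)$.
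\end{proof}

We can now state the main result. A bijection between subsets of Euclidean spaces is called a diffeomorphism if it and its inverse are restrictions of $C^\infty$-maps defined on open sets.

\begin{theorem}\label{thm:main}
Let $V\subset\R^n$ be the zero set of $P_1,\dots,P_k\in\Z[\xi_1,\dots,\xi_n]$. From these polynomials one can compute in polynomial time numbers $d_0,d_1,d_2\in\N$ and a network with integer weights and biases, whose response $f:\R^{d_0}\to\R$ has the following properties.
\begin{enumerate}
\item[(i)] Every network with response $f$, with any number of hidden layers, has size at least $T=d_1+d_2$. Those of size $T$ are the elements of
$$
\cM=\{\IW\in\cW^{d_0,d_1,d_2,1}:\fN^\IW=f\}.
$$
\item[(ii)] There are a continuous map $\pi:\cM\to V$ and a polynomial map $\iota:V\to\cM$ with integer coefficients such that $\pi\circ\iota=\mathrm{id}_V$. For each subring $\IA\subset\R$, $\pi$ maps the networks with weights in $\IA$ into $\IA^n$.
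\item[(iii)] There is $D\in\N$ such that for each $\xi\in V$ a neighborhood of $\iota(\xi)$ in $\cM$ is diffeomorphic to a neighborhood of $(\xi,0)$ in $V\times\R^D$.
\end{enumerate}
In particular, if $V\neq\emptyset$, then $\cM$ is the set of minimal representations of $f$, and if $V=\emptyset$, then $f$ needs more than $T$ neurons.
\end{theorem}

\begin{proof}
We take $f$ from~(\ref{eq:f}), $d_1=N+3$ and $d_2=s$. The construction of $f$ in Section~\ref{sec:constr} takes polynomial time.

(i): This is Lemma~\ref{le:shape}~(i).

(ii): Take $\iota$ from Lemma~\ref{le:section}, and let $\pi(\IW)$ be the point $\xi$ of Lemma~\ref{le:solution}. By that lemma, the extra neurons of $\IW\in\cM$ are exactly the three first-layer neurons whose weight vector is not parallel to a coordinate axis. This is an open condition, so their positions in the layer are locally constant on $\cM$. Let $B\in\R^{3\times m}$ be the matrix of their $x$-weights and let $B_0$ consist of its first three columns. Then $X(\zeta)=B_0^{-1}B$, the number $-\zeta_a$ is the second entry of column $(a,1)$, and $\pi(\IW)=\Lambda\zeta$. These formulas define a smooth map $\tilde\pi$ near any given point of $\cM$ in $\cW^{d_0,d_1,d_2,1}$. So $\pi$ is continuous. For $\IW=\iota(\xi)$ we have $B=-X(Z(\xi))$, whence $\tilde\pi(\iota(\xi))=\xi$; this does not require $\xi\in V$. The statement on subrings is Lemma~\ref{le:solution}~(ii).

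(iii): Fix $\xi_0\in V$ and let $\IW_0=\iota(\xi_0)$. For each $j$ choose a bounded open set $Q_j'\supset\overline{\Omega_j}$ whose closure lies in the set $Q_j$ belonging to $\IW_0$. Outside $Q_j'$, (\ref{eq:decay}) gives $k_j(x)\le-c(1+|x|)$ for some $c>0$. A change of the weights and biases by $\eps$ changes $k_j(x)$ by $O(\eps)(1+|x|)$. Hence
\begin{align}\label{eq:stable}
\begin{split}
&\text{near $\IW_0$, the extra neurons stay active on each $Q_j'$,}\\
&\text{and $k_j$ stays negative outside $Q_j'$.}
\end{split}
\end{align}

Let $\kappa(\IW)\in\R^D$ be the list of the following entries of $\IW-\IW_0$, where neurons are named by their role in $\IW_0$:
\begin{itemize}
\item for each grid neuron, the weight on its own coordinate;
\item the $s$ output weights;
\item the matrix $B_0$ and the three biases of the extra neurons;
\item for each $j$ and $i\notin F_j$, the weight from the neuron $(2-x_i)_+$ to the $j$th second-layer neuron.
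\end{itemize}
We show that $(\pi,\kappa)$ is the required diffeomorphism.

Let $\IW\in\cM$ be close to $\IW_0$. By Lemmas~\ref{le:shape} and~\ref{le:solution} there are only finitely many possible roles for a neuron, distinguished by its breakline or by its dependence on $y$, so all neurons have the same roles as in $\IW_0$. We recover $\IW$ from $\xi=\pi(\IW)$ and $\kappa(\IW)$. The grid neurons are given by their scales, and $B=B_0X(Z(\xi))$. Lemma~\ref{le:shape}~(iii) gives the output bias, the $\lambda_j$, and the weights leaving the neurons $(y_{j,r})_+$. It remains to find the coefficients of $k_j$ from the identity $k_j=h_j$ on $\Omega_j$. The grid neurons whose breaklines meet $\Omega_j$ have coefficients dictated by the kinks of $h_j$. The coefficient vector $\beta$ of the extra neurons then satisfies $(\beta B)_i=\ell^j_i$ for $i\in F_j$. By the uniqueness in Lemma~\ref{le:completion}, $\beta=\alpha^jB_0^{-1}$, where $\alpha^j$ is the vector $\alpha(Z(\xi))$ of the $j$th pattern. For $i\notin F_j$ the coefficient of $(2-x_i)_+$ is given by $\kappa$, and that of $(x_i)_+$ is then determined by the slope of $h_j$ in direction $x_i$. Finally, $k_j(\one)=C$ determines the bias.

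These formulas define a smooth map $\Phi$ on a neighborhood of $(\xi_0,0)$ in $\R^n\times\R^D$. It satisfies $(\tilde\pi,\kappa)\circ\Phi=\mathrm{id}$, and $\Phi\circ(\pi,\kappa)=\mathrm{id}$ on $\cM$ near $\IW_0$. If $\xi\in V$, then the functions $k_j$ of the network $\Phi(\xi,\kappa)$ agree with $h_j$ on $Q_j'$ by construction, and they are negative outside $Q_j'$ by~(\ref{eq:stable}). So $\Phi(\xi,\kappa)\in\cM$, which finishes the proof.
\end{proof}

\begin{rem}[Singularities and topology]
For $V=\{\xi_1\xi_2=0\}$ the set of minimal representations locally consists of two crossing sheets, so it is not even a topological manifold. Rescaling neurons does not change $\pi$. Thus the singularities are not caused by the positive homogeneity of ReLU.

For a finite simplicial complex $\Sigma$ on $[n]$, let $V$ be given by $\sum_i\xi_i=1$ and $\prod_{i\in\sigma}\xi_i=0$ for all non-faces $\sigma$. The linear homotopy from $\xi$ to $(\xi)_+/\sum_i(\xi_i)_+$ is a deformation retraction of $V$ onto $\Sigma$. Hence every finite simplicial complex is a retract of a set of minimal representations, and its homology is a direct summand of the homology of that set.
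\end{rem}

Smoothness of $\cM$ does not restore quadratic growth of the loss either. Let $\mathsf g$ be the standard Gaussian measure on $\R^{d_0}$ and let
$$
\cL(\IW)=\int|\fN^\IW-f|^2\,d\mathsf g,\qquad\IW\in\cW^{d_0,d_1,d_2,1}.
$$
The zero set of $\cL$ is $\cM$.

\begin{cor}\label{cor:flat}
For every integer $q\ge2$ there is a function $f$ whose minimal representations have $O(q\log q)$ neurons and have the following property. There is a point of $\cM$ near which $\cM$ is a smooth manifold, and a curve $(\IW_t)$ through this point at $t=0$, such that for some $c>0$ and all small $t\ne0$
$$
0<\cL(\IW_t)\le c\,\dist(\IW_t,\cM)^{2^{q+1}} .
$$
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:main} to $P_1=\xi^{2^q}$, which is computed by $q$ squarings. Then $T=O(q\log q)$ and $V=\{0\}$, so $\cM$ is a manifold near $\iota(0)$. Let $\IW_t=\iota(t)$ with $\iota$ from Lemma~\ref{le:section}. By Lemma~\ref{le:normal}, each difference $\mu^j_i-\ell^j_i$ in~(\ref{eq:residual}) is $0$ or $\pm t^{2^q}$. Together with~(\ref{eq:stable}) this gives $\sup|\fN^{\IW_t}-f|=O(|t|^{2^q})$. On the other hand, the smooth map $\tilde\pi$ vanishes on $\cM$ near $\iota(0)$, and $\tilde\pi(\IW_t)=t$. Hence $|t|=O(\dist(\IW_t,\cM))$.
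\end{proof}

\section{Representability with weights in a subring}

We turn to the question of how many neurons a given function needs, and how this depends on the numbers that are allowed as weights. Subrings are understood to contain $1$.

\begin{defi}
Let $\IA\subset\R$ be a subring and let $f$ be the response of a network with integer weights and biases. We denote by $\size_\IA(f)$ the smallest size of a network, with any number of hidden layers, that has response $f$ and whose weights and biases lie in $\IA$.
\end{defi}

Even the step from $\Q$ to $\R$ can save neurons.

\begin{exa}[Minimal networks that need a prescribed algebraic number]
Let $\theta$ be a real root of a non-zero polynomial $P\in\Z[\xi_1]$. Choose rationals $a<\theta<b$ such that $\theta$ is the only root in $[a,b]$. Apply Theorem~\ref{thm:main} to the system
$$
P(\xi_1)=0,\qquad(\xi_1-a)(b-\xi_1)=\xi_2^2,
$$
with denominators cleared. Then $V\ne\emptyset$, and $\xi_1=\theta$ on $V$. So $f$ has integer coefficients, but the weights of each of its minimal representations generate a ring that contains $\theta$. If $\theta$ is irrational, then $\size_\R(f)<\size_\Q(f)$.
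\end{exa}

\begin{theorem}\label{thm:undec}
Consider the problem of deciding whether $\size_\IA(f)\le T$, where $f$ is given by a network with two hidden layers and integer weights and biases.
\begin{enumerate}
\item[(i)] For every subring $\IA\subset\R$, solvability in $\IA$ of systems of integer polynomial equations reduces to this problem in polynomial time. In particular, the problem is $\exists\R$-hard for $\IA=\R$, and for $\IA=\Q$ it is at least as hard as Hilbert's tenth problem over $\Q$.
\item[(ii)] Let $\IA=\Z$ or $\IA=\Z[\frac12]$. There are fixed numbers $d_0$ and $T$ such that the problem is undecidable for functions $f:\R^{d_0}\to\R$. In particular, $\size_\IA$ is not computable.
\end{enumerate}
\end{theorem}

\begin{rem}
There are only finitely many architectures of a given size and input dimension, so $\size_\R$ is computable by Tarski's decision procedure for the reals. As in \cite{DK21}, our networks are layered. We make no claim about networks with skip connections, in which the linear parts used above are available at no cost. Apart from Theorem~\ref{thm:undec}~(ii), the input dimension grows with the polynomial system, and we do not know whether Theorem~\ref{thm:main} holds in a fixed dimension.
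\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
(i): Given the system, compute $f$ and $T$ as in Theorem~\ref{thm:main}. If $\xi\in V\cap\IA^n$, then $\iota(\xi)$ has size $T$, and its weights and biases lie in $\IA$ because $\iota$ has integer coefficients. Conversely, a representation $\IW$ over $\IA$ of size at most $T$ lies in $\cM$, and $\pi(\IW)\in V\cap\IA^n$. Hence
\begin{align}\label{eq:equiv}
\size_\IA(f)\le T\quad\Longleftrightarrow\quad V\cap\IA^n\ne\emptyset .
\end{align}
Real solvability of polynomial systems is complete for $\exists\R$; see \cite{SS17}.

(ii): By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat93}, there is an integer polynomial $P(\gamma,\xi)$ such that the set of $\gamma\in\N$ for which $P(\gamma,\cdot)$ has an integer zero is undecidable. Fix a straight-line program for $P$ and regard $\gamma$ as one of its constants. By Lemma~\ref{le:normal}, the numbers $m$ and $s$, and therefore $d_0$ and $T$, do not depend on $\gamma$. The claim for $\IA=\Z$ follows from~(\ref{eq:equiv}).

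By work of J.~Robinson \cite{Rob49}, see also \cite[Section~1]{Poo03}, $\Z$ is Diophantine over $\Z[\frac12]$. That is, there is a system of integer polynomial equations whose solution set in $\Z[\frac12]$ has $\Z$ as its projection to the first coordinate. Adding one copy of this system for each variable $\xi_i$ gives the claim for $\IA=\Z[\frac12]$.
\end{proof}

\end{document}
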